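# Penalized splines under sequential designs: a sharp threshold for the number of knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper studies O-splines, P-splines and T-splines with equally spaced knots when each design point may depend arbitrarily on earlier responses and the errors are conditionally sub-Gaussian. Let $K$ be the number of knot intervals, $q$ the order of the penalty and $\lambda$ the smoothing parameter. It is shown that, up to a logarithmic factor, the stochastic error is at most

$$\Psi=\min\{K,\;1+(\lambda K^{2q-1})^{-1/3}\}^{1/2}$$

Bayesian standard errors, simultaneously for all locations, sample sizes and tuning parameters. For splines of degree at least one, with $\lambda>0$ and $K\le n$, a two-stage design attains the order $\Psi$ whenever $\Psi$ exceeds a constant. The cost of sequential sampling thus rises and then falls as knots are added. It becomes logarithmic at $K\asymp\lambda^{-1/(2q-1)}$, beyond the classical breakpoint $\lambda^{-1/(2q)}$. With that many knots and a suitable $\lambda$, the minimax $L_\infty$ rate over $\mathcal C^q$ holds under only a lower bound on the local number of design points. With $\lambda K^{2q}=O(1)$ and degree at least one, the stochastic error can be inflated by a factor of order $K^{1/6}$, even if half of the points are equally spaced.

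**MSC 2020 subject classifications:** 62G08, 62G15, 62L05.

**Keywords and phrases:** Adaptive sampling, confidence bands, number of knots, penalized splines, $L_\infty$ convergence.

## 1. Introduction

A penalized spline combines a low rank spline basis with a roughness penalty. The usual versions are the O-splines [16], the P-splines [8] and the T-splines [18]. Their theory is organized around two scenarios. For $\lambda K^{2q}\lesssim1$ they behave like regression splines, and for $\lambda K^{2q}\gtrsim1$ like smoothing splines. The paper [4] found this dichotomy for O-splines. The paper [25], which is our starting point, extended it to all three types and to the $L_\infty$ norm. The uniform rates were sharpened in [26], and general likelihoods were treated in [10]. Optimal rates are attainable in both scenarios, so this theory gives little reason to use many more than $\lambda^{-1/(2q)}$ knots.

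These results concern regular designs that do not react to the errors. For regression splines, [3] allows weakly dependent regressors. In dose finding, active learning and online experiments, however, the next design point is chosen by looking at the responses. The points may then accumulate anywhere, and the smoothing weights are correlated with the errors that they multiply. Conditioning on the design is no longer useful, and the standard error need not describe the actual error [13].

The general tool for such data is the self-normalized inequality for ridge regression [1, 23]. It multiplies the standard error by roughly the square root of the effective dimension, which for penalized splines is a power of $n$. Whether that factor is needed was asked in [21]. It is needed for general linear models [15, Chapter 20], [14], and a logarithmic factor is insufficient for a specially constructed kernel [9]. It can be avoided by estimators that are local by construction, such as kernel smoothers [6] and separate fits on the cells of a partition [11]. A penalized spline is a single global fit, and these works do not determine the factor that it requires.

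The present paper determines this factor up to logarithms; see Table 1. There are three regimes, and the classical breakpoint is not the boundary of any of them. In the middle regime, adding parameters reduces the cost of sequential sampling.

TABLE 1

*Multiplier of the Bayesian standard error, up to logarithmic factors. A checkmark indicates matching upper and lower bounds (Theorems 5.1 and 5.2). The lower bounds are for degree at least one, $\lambda>0$ and $K\le n$.*

| | $K\le\lambda^{-\frac1{2q+2}}$ | $\lambda^{-\frac1{2q+2}}\le K\le\lambda^{-\frac1{2q-1}}$ | $K\ge\lambda^{-\frac1{2q-1}}$ |
|---|---|---|---|
| Regular fixed design [12, 25] | $1$ | $1$ | $1$ |
| Sequential design, general bound [1] | $K^{1/2}$ | $\min(K,\lambda^{-\frac1{2q}})^{1/2}$ | $\lambda^{-\frac1{4q}}$ |
| Sequential design, this paper | $K^{1/2}$ ✓ | $(\lambda K^{2q-1})^{-1/6}$ ✓ | $1$ ✓ |

The analysis rests on two observations.

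- Every design induces a partition into intervals on each of which the fit has a bounded number of effective parameters. The cost of sequential sampling is governed by how many of these intervals influence the estimate at a given point.
- Heavily sampled points can lie at the zeros of an oscillating spline. This spline then carries errors across many knots, and the penalty limits how far.

They lead to three results.

- A localization bound for the smoothing weights holds for every design; see Proposition 4.1.
- The factor $\Psi$ is sufficient and necessary, and the upper bound gives confidence bands that remain valid under data-driven tuning and stopping; see Section 5.
- If the design is nowhere too sparse, then $K\ge\lambda^{-1/(2q-1)}$ knots preserve the optimal $L_\infty$ rate, while both optimal tunings in [25, Remarks 6.5 and 6.6] can lose a power of $n$; see Section 6.

Section 2 describes the model and the estimators, and Section 3 records an approximation lemma. Sections 4–6 contain the results above. Section 7 gives the proofs, and Appendix A collects technical lemmas.

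We write $\|g\|$ for the supremum norm of a function, $\|\cdot\|_2$ for the Euclidean norm, and $\|f\|_{\mathcal C^p}=\max_{j\le p}\|f^{(j)}\|$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the spline order and on $w_0$ in Assumption 2. The notation $a\asymp b$ means $c\le a/b\le C$.

## 2. Penalized splines

### 2.1. Sequential designs

The observations are $y_i=f(x_i)+e_i$, $i=1,2,\dots$, with $x_i\in[0,1]$.

**Assumption 1.** *There is a filtration $(\mathcal F_i)$ such that $x_i$ is $\mathcal F_{i-1}$-measurable, $e_i$ is $\mathcal F_i$-measurable, and $\mathbb E\{\exp(te_i)\mid\mathcal F_{i-1}\}\le\exp(\sigma^2t^2/2)$ for all real $t$.*

No stationarity, mixing or limiting design density is assumed. A design has *two stages* if its first group of points is deterministic and its second group is a function of the responses in the first group.

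### 2.2. A unified penalized spline estimator

Fix integers $1\le q\le m$ and let $t_k=k/K$ for $k\in\mathbb Z$. For $1\le k\le K$, the interval $[t_{k-1},t_k)$ is called *cell* $k$. The right endpoint of the domain is always included in the last cell. Let $N_k$, $1\le k\le K+m-1$, be the B-spline of order $m$ supported on $[t_{k-m},t_k]$, and let $N(x)$ be the vector of these functions. With $(\Delta\theta)_k=\theta_{k+1}-\theta_k$, the estimator is $\hat f(x)=N^T(x)\hat\theta$, where $\hat\theta$ minimizes

$$\frac1n\sum_{i=1}^n\{y_i-N^T(x_i)\theta\}^2+\lambda K^{2q-1}(\Delta^q\theta)^TW(\Delta^q\theta),\qquad\lambda\ge0 .$$

**Assumption 2.** *The matrix $W$ is symmetric, $W_{kl}=0$ for $|k-l|\ge m$, and $w_0I\le W\le w_0^{-1}I$ for a constant $w_0>0$.*

As observed in [25], the three types differ only in the penalty matrix. Each satisfies Assumption 2.

- *O-splines* have $q<m$ and penalty $\lambda\int_0^1\{s^{(q)}\}^2$. Here $W$ is $K$ times the Gram matrix of the B-splines of order $m-q$; see Lemma A.1.
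- *P-splines* have $W=I$.
- *T-splines* have $q=m$ and $W=\{(m-1)!\}^{-2}I$. The penalty is then $\lambda K$ times the sum of the squared coefficients of the truncated powers.

Put

$$\gamma=n\lambda K^{2q-1},\qquad H_n=\sum_{i=1}^nN(x_i)N^T(x_i)+\gamma(\Delta^q)^TW\Delta^q .$$

All statements concern cases in which $H_n$ is invertible. This is so if $\lambda>0$ and there are $q$ distinct design points. Define

$$g_x(\cdot)=N^T(x)H_n^{-1}N(\cdot),\qquad v(x)=g_x(x),\qquad\bar f(x)=\sum_{i=1}^ng_x(x_i)f(x_i).$$

The *stochastic error* is $\hat f(x)-\bar f(x)=\sum_ig_x(x_i)e_i$, and $\sigma v(x)^{1/2}$ is the *Bayesian standard error* [22]. For a fixed design, $\bar f=\mathbb E\hat f$ and $\operatorname{var}\hat f(x)\le\sigma^2v(x)$.

For splines $g$ and $u$ with coefficient vectors $\theta$ and $\theta'$, let $Q(g,u)=\theta^TH_n\theta'$. Then

$$Q(g_x,u)=u(x),\qquad v(x)=Q(g_x,g_x)=\max_{u\ne0}\frac{u(x)^2}{Q(u,u)} .\tag{2.1}$$

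## 3. Spline approximation

The following standard estimates are used to bound the bias.

**Lemma 3.1.** *There is a spline $s_f=N^T\beta$ with the following properties.*

(a) *If $f\in\mathcal C^p[0,1]$ with $q\le p\le m$, then $\|f-s_f\|\le CK^{-p}\|f\|_{\mathcal C^p}$ and $\max_k|(\Delta^q\beta)_k|\le CK^{-q}\|f\|_{\mathcal C^p}$.*

(b) *If $f$ is in the Sobolev space $W_2^q[0,1]$ and $\int_0^1\{f^{(q)}\}^2\le B^2$, then $\|f-s_f\|+\|\Delta^q\beta\|_2\le CBK^{1/2-q}$.*

## 4. Localization of the smoothing weights

In this section, in the proofs and in the appendix, **lengths are measured in cells**. The domain becomes $[0,K]$, the knots become integers, and the design points become $z_i=Kx_i$. Functions keep their names.

A *block* is a union $I=[a,b)$ of consecutive cells, and $n(I)$ is the number of design points in it. For a spline $g$ with coefficients $\theta$, let

$$\|g\|_I^2=\sum_{z_i\in I}g(z_i)^2,\qquad r_I^2(g)=\sum_{k=a+1}^{b+m-1-q}(\Delta^q\theta)_k^2,\qquad\omega(I)=\sum_{z_i\in I}\min(z_i-a,b-z_i)^{2q-1}.$$

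The roughness $r_I(g)$ depends only on the restriction of $g$ to $I$. Call a number $\gamma_*>0$ *admissible*, with constant $C_*$, if $\gamma_*\ge\gamma$ and

$$\gamma_*r_I^2(g)\le C_*\{\|g\|_I^2+\gamma r_I^2(g)\}\quad\text{for all blocks }I\text{ and splines }g.\tag{4.1}$$

If $\lambda>0$, then $\gamma_*=\gamma$ is admissible for every design, with $C_*=1$. Define the local energy

$$E_I(g)=\|g\|_I^2+\gamma_*r_I^2(g).$$

We partition the domain by a stopping rule in the spirit of [2]. Start with $a_0=0$. Let $a_j$ be the least integer $b$ such that $a_{j-1}+8m\le b<K$ and $\omega([a_{j-1},b))\ge\gamma_*$. If there is none, set $a_j=K$ and $J=j$, and stop. The blocks $I_j=[a_{j-1},a_j)$ satisfy

$$|I_j|\ge8m\ \text{ and }\ \omega(I_j)\ge\gamma_*\qquad(j<J),\tag{4.2}$$

$$|I_j|\le8m\ \text{ or }\ \omega([a_{j-1},a_j-1))<\gamma_*\qquad(j\le J).\tag{4.3}$$

For $j<J$, let $I_j^+$ be $I_j$ together with the next cell, and let $I_J^+=I_J$. Every design point and every entry of $\Delta^q\theta$ enters one or two of the energies $E_{I_j^+}$.

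Finally, let $M$ be the largest number of design points in one cell, and set

$$L=1+\min\{(n/\gamma_*)^{1/3},(M/\gamma_*)^{1/2}\}.\tag{4.4}$$

**Proposition 4.1.** *Suppose that Assumption 2 holds and that $\gamma_*$ is admissible. For every design, every $x\in I_{j_0}$ and every $t\ge0$,*

$$\sum_{|j-j_0|\ge t}E_{I_j^+}(g_x)\le Cv(x)e^{-ct/L},\qquad\sum_{j=1}^JE_{I_j^+}(g_x)^{1/2}\le C\{Lv(x)\}^{1/2}.$$

*The constants may depend on $C_*$.*

**Remark 4.1.** The inverse of a positive definite band matrix decays over a distance of at most about the square root of its condition number [7]. Here the condition number is replaced by a local one, of order $1+n(I)/\gamma_*$. Keeping it of order $L^2$ along $L$ blocks takes about $L^3\gamma_*$ observations. This explains the cube root in (4.4).

## 5. The cost of sequential sampling

### 5.1. Upper bound

Let

$$\Psi=\min\{K,\;1+(\lambda K^{2q-1})^{-1/3}\}^{1/2},\qquad D=\lceil n+K+\|v\|\rceil,$$

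with $\Psi=K^{1/2}$ when $\lambda=0$.

**Theorem 5.1** (Uniform error bound)**.** *Suppose that Assumption 1 holds and let $0<\alpha<1$. There is an event $\Omega_\alpha$ of probability at least $1-\alpha$ on which*

$$|\hat f(x)-\bar f(x)|\le C\sigma\,\Psi\,\{v(x)\log(D/\alpha)\}^{1/2}$$

*simultaneously for all $x\in[0,1]$, all $n$, $K$ and $\lambda$, and all $W$ satisfying Assumption 2.*

**Remark 5.1.** One event serves all parameter values. Hence $K$ and $\lambda$ may be selected from the data, for instance by cross-validation or restricted likelihood, and sampling may be stopped by any rule.

**Remark 5.2.** If the design contains $q$ points at mutual distances at least $s\in(0,1]$, then Lemma A.2 and (2.1) give $\|v\|\le C\{s^{1-2q}+(n\lambda)^{-1}\}$. Thus $\log D=O(\log n)$ when $K$, $1/s$ and $1/\lambda$ are at most polynomial in $n$. A factor $(\log n)^{1/2}$ is already needed for regular fixed designs [25, Appendix C].

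**Corollary 5.1** (Confidence band)**.** *Suppose in addition that $f\in W_2^q[0,1]$ and $\int_0^1\{f^{(q)}\}^2\le B^2$. On $\Omega_\alpha$, for all $x$, $n$, $K$ and $\lambda$ with $\lambda K^{2q-1}\ge1$,*

$$|\hat f(x)-f(x)|\le C\left[\sigma\{\log(D/\alpha)\}^{1/2}+B(n\lambda)^{1/2}\right]v(x)^{1/2}.$$

### 5.2. Lower bound

**Theorem 5.2** (Sharpness)**.** *Suppose that $m\ge2$, Assumption 2 holds, $f=0$, and the errors are independent $N(0,\sigma^2)$. There are constants $c_1,C_1>0$ with the following property. If $K\le n$, $\lambda>0$ and $\Psi\ge C_1$, then there are a two-stage design with $n$ points and a deterministic set $X\subset[1/4,3/4]$ of at most $5m^2$ points such that*

$$\mathbb P\left\{\max_{x\in X}\frac{|\hat f(x)|}{\sigma v(x)^{1/2}}\ge c_1\Psi\right\}\ge0.9 .$$

**Remark 5.3.** Since $f=0$, there is no approximation or shrinkage bias. Since $X$ is an interior set of bounded size, the inflation is caused neither by the boundary nor by taking a maximum over many points.

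**Remark 5.4.** Let $m\ge2$, and let $K\le n$ and $1/\lambda$ grow polynomially in $n$. Consider designs with $\log D=O(\log n)$, which include the design of Theorem 5.2. By the two theorems, a polylogarithmic multiplier covers the stochastic error for all such designs if and only if $K\ge\lambda^{-1/(2q-1)}$ up to a logarithmic factor.

For $q=2$ and $\lambda\asymp n^{-4/5}$, this threshold is $n^{4/15}$, whereas the classical breakpoint is $n^{1/5}$. At the classical breakpoint, $\Psi\asymp K^{1/6}$ for every $q$. We do not determine the exact logarithmic factor or numerical values for the constants.

## 6. $L_\infty$ convergence rate

Let $0\le\lambda\le1$ and let $h_e=\max(K^{-1},\lambda^{1/(2q)})$ be the equivalent bandwidth. Uniform convergence requires data everywhere, and we impose only this.

**Assumption 3.** *For a constant $c_0\in(0,1]$, every half-open subinterval of $[0,1]$ of length $h_e/(2m)$ contains at least $c_0nh_e$ of the points $x_1,\dots,x_n$.*

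This is a condition on the realized design, so it can be checked from the data. In this section $\gamma_*=\max(\gamma,n/K)$, and $L$ is given by (4.4).

**Theorem 6.1** ($L_\infty$ convergence)**.** *Suppose that Assumptions 1 and 2 hold and that $f\in\mathcal C^p[0,1]$ with $q\le p\le m$. On $\Omega_\alpha$, for all $n$, $K$ and $\lambda\le1$ for which Assumption 3 holds,*

$$\|\hat f-f\|\le CL^{1/2}\left[\sigma\left\{\frac{\log((n+K)/\alpha)}{nh_e}\right\}^{1/2}+\left(1+\frac M{\gamma_*}\right)^{1/2}\|f\|_{\mathcal C^p}\left\{K^{-p}+\min(\lambda K^q,\lambda^{1/2})\right\}\right].$$

*The constant may depend on $c_0$.*

**Corollary 6.1.** *Suppose that Assumptions 1 and 2 hold, that $\log K=O(\log n)$, and that almost surely Assumption 3 holds for all large $n$.*

(a) *If $f\in\mathcal C^q[0,1]$, $\lambda\asymp(\log n/n)^{2q/(2q+1)}$ and $K\ge\lambda^{-1/(2q-1)}$, then*

$$\|\hat f-f\|=O\{(\log n/n)^{q/(2q+1)}\}\quad a.s.$$

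(b) *If $f\in\mathcal C^p[0,1]$ with $q\le p\le m$, and $M=O(nh_e)$ almost surely, then*

$$\|\hat f-f\|=O\left\{K^{-p}+\min(\lambda K^q,\lambda^{1/2})+\left(\frac{\log n}{nh_e}\right)^{1/2}\right\}\quad a.s.$$

**Remark 6.1.** The rate in (a) is the minimax rate for regular designs [20], and it holds however strongly the points accumulate. Part (b) extends the two-scenario theory to sequential designs that do not oversample any cell. Its shrinkage term is the one anticipated in [25, Remark 6.7]; for optimal uniform rates under ordinary designs see [26]. Our tail condition on the errors is stronger than the moment condition in [25].

Without extra knots or a bound on $M$, these rates fail.

**Theorem 6.2** (Loss of the optimal rate)**.** *Suppose that $m\ge2$, Assumption 2 holds, $f=0$, and the errors are independent $N(0,\sigma^2)$. Let $K_*=K/\max(1,\lambda K^{2q})$. There are constants $c_2,C_2>0$ with the following property. If $0\le\lambda\le1$, $n\ge4mK$ and $K_*\ge C_2$, then there is a two-stage design with $n$ points, of which $\lceil n/2\rceil$ are equally spaced, such that Assumption 3 holds with $c_0=1/(8m)$ and*

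$$\mathbb P\left\{\|\hat f-f\|\ge c_2\,\sigma K_*^{2/3}n^{-1/2}\right\}\ge0.9 .$$

**Remark 6.2.** Let $\lambda K^{2q}=O(1)$. Then $K_*\asymp K$ and $L=O(K^{1/3})$. By Theorems 6.1 and 6.2, the worst stochastic error under Assumption 3 has order $K^{1/6}(K/n)^{1/2}$, up to a factor $(\log n)^{1/2}$. The optimal tunings in [25, Remarks 6.5 and 6.6] both satisfy $\lambda K^{2q}=O(1)$, so both can miss the minimax rate by a factor of order $K^{1/6}/(\log n)^{1/2}$.

The threshold in Remark 5.4 is sharp for the standardized error. For the rate in Corollary 6.1(a), we prove only that it is sufficient and that the classical breakpoint is not.

## 7. Proofs

### 7.1. Proofs for Section 3

*Proof of Lemma 3.1.* Take $p=q$ in case (b). Let $F(z)=f(z/K)$, and extend $F$ to $[K,K+m]$ by its Taylor polynomial of degree $p-1$ at $K$. Choose a polynomial $\pi$ with $\int_0^1\pi N_l=1_{\{l=1\}}$ for $1\le l\le m$, and put

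$$\beta_k=\int_0^1\pi(t)F(t+k-1)\,dt .$$

The map $F\mapsto N^T\beta$ is local and bounded, and it reproduces polynomials of degree less than $m$. By Taylor's theorem, the error on cell $k$ is at most $C\int_{k-1}^{k+m-1}|F^{(p)}|$. Taking differences under the integral gives $|(\Delta^q\beta)_k|\le C\int_{k-1}^{k+q}|F^{(q)}|$.

Part (a) follows from $|F^{(j)}|\le CK^{-j}\|f\|_{\mathcal C^p}$ for $j=p,q$. Part (b) follows from the Cauchy–Schwarz inequality and $\int\{F^{(q)}\}^2\le K^{1-2q}B^2$. □

### 7.2. Proofs for Section 4

We use the hole-filling method [24]. The main point is to cut off the spline at a place where the design allows it.

**Lemma 7.1.** *Let $U=[a,b)$ be the union of $q$ consecutive blocks among $I_1,\dots,I_{J-1}$, and let $\rho(U)=1+\min\{n(U),8mqM\}/\gamma_*$. If $x<a$, then*

$$E_{[b,K]}(g_x)\le C\rho(U)^{1/2}E_U(g_x).$$

*If $x\ge b$ and $a>0$, the same bound holds for $E_{[0,a)}(g_x)$.*

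*Proof.* Write $g=g_x=N^T\theta$, $d=\Delta^q\theta$, $\ell=b-a$ and $\tau^2=E_U(g)/\gamma_*$.

*Step 1: bounds on the coefficients.* By (4.2), each of the $q$ blocks contains a design point $z$, at some distance $s>0$ from the nearer end of that block, with $g(z)^2\le\tau^2s^{2q-1}$. Otherwise the sum of squares over the block would exceed $\tau^2\gamma_*$. This point is at distance at least $s$ from the other blocks. Also $r_U(g)\le\tau$. Lemma A.2 therefore gives

$$|(\Delta^j\theta)_k|\le C\tau\ell^{q-j-1/2},\qquad0\le j<q,\quad a<k\le b+m-1-j.\tag{7.1}$$

*Step 2: the cutoff.* Let $[a',b')$ be the longest of the $q$ blocks. Its length $\ell'$ is at least $\max(8m,\ell/q)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\tilde g$ have coefficients $\chi_k\theta_k$, where $\chi_k=\chi\{(k-a')/\ell'\}$, and let $\tilde d$ be their $q$th difference. Then

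$$\tilde d_k=0\quad(k\le a'+m),\qquad\tilde d_k=d_k\quad(k\ge a'+\ell'/2).\tag{7.2}$$

The Leibniz rule gives

$$\tilde d_k=\sum_{j=0}^q\binom qj(\Delta^j\theta)_k(\Delta^{q-j}\chi)_{k+j}.$$

Since $|\Delta^i\chi|\le C\ell^{-i}$, (7.1) yields $|\tilde d_k|\le|d_k|+C\tau\ell^{-1/2}$ for $a'<k<b'$. By (7.2) and the bandedness of $W$, only these indices contribute to $(d-\tilde d)^TW\tilde d$. Hence

$$\gamma\,|(d-\tilde d)^TW\tilde d|\le C\gamma\tau^2\le CE_U(g).\tag{7.3}$$

Let $V=[a'+\ell'/8,\,a'+\ell'/2]$. The spline $\tilde g$ vanishes to the left of $V$ and equals $g$ to the right of $V$. On $V$, (7.1) gives $\tilde g^2\le C\tau^2\ell^{2q-1}$.

If $\ell'>8m$, then (4.3) gives $n(V)(\ell'/8)^{2q-1}<\gamma_*$. If $\ell'=8m$, then $\ell=8mq$ and $n(V)\le\min\{n(U),8mqM\}$. In both cases,

$$\|\tilde g\|_U^2\le C\rho(U)E_U(g).\tag{7.4}$$

*Step 3: orthogonality.* If $x<a$, then $Q(g,\tilde g)=\tilde g(x)=0$. Since $d^TW\tilde d=\tilde d^TW\tilde d+(d-\tilde d)^TW\tilde d$, we obtain

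$$\|g\|_{[b,K]}^2+w_0\gamma\|\tilde d\|_2^2\le\|g\|_U\|\tilde g\|_U+\gamma|(d-\tilde d)^TW\tilde d|\le C\rho(U)^{1/2}E_U(g).$$

By (7.2) and (4.1), the left side is at least $cE_{[b,K]}(g)$.

If $x\ge b$, then $Q(g,g-\tilde g)=0$. The same calculation bounds $\|g\|_{[0,a)}^2+w_0\gamma\|d-\tilde d\|_2^2$, which is at least $cE_{[0,a)}(g)$. □

*Proof of Proposition 4.1.* By (4.1) and (2.1), $E_{[0,K]}(g_x)\le Cv(x)$.

For $i\ge0$ with $j_0+i(q+1)<J$, put $b_i=a_{j_0+i(q+1)}$ and $T_i=E_{[b_i,K]}(g_x)$. Let $U_i$ consist of the first $q$ of the $q+1$ blocks in $[b_{i-1},b_i)$, and write $\rho_i=\rho(U_i)$. The omitted block has at least $8m$ cells, so $E_{U_i}(g_x)\le T_{i-1}-T_i$. Lemma 7.1 gives $T_i\le C\rho_i^{1/2}(T_{i-1}-T_i)$, and therefore

$$T_k\le T_0\exp\Big(-c\sum_{i=1}^k\rho_i^{-1/2}\Big).$$

The $U_i$ are disjoint. Thus, for $k\ge L$,

$$\frac1k\sum_{i=1}^k\rho_i\le1+\min\left(\frac n{k\gamma_*},\frac{8mqM}{\gamma_*}\right)\le CL^2 .$$

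By Jensen's inequality, $\sum_{i\le k}\rho_i^{-1/2}\ge ck/L$ for such $k$. Hence $T_k\le Cv(x)e^{-ck/L}$ for all $k$.

The second part of Lemma 7.1 gives the same decay for the energies of the intervals $[0,a_j)$ to the left of $I_{j_0}$. There, the leftmost block of each group of $q+1$ is omitted. Each term of an energy enters at most two of the $E_{I_j^+}$, so the first assertion follows.

For the second assertion, group the indices $j$ according to $i=\lfloor|j-j_0|/L\rfloor$. Group $i$ has at most $CL$ members and total energy at most $Cv(x)e^{-ci}$. Apply the Cauchy–Schwarz inequality in each group and sum over $i$. □

### 7.3. Proofs of the upper bounds in Sections 5 and 6

*Proof of Theorem 5.1.* Let $\Omega_\alpha$ be the event of Lemma A.3, and use the notation $\sigma_D$ and $\varepsilon_D$ defined there. By (2.1), $\|g_x\|\le\{v(x)\|v\|\}^{1/2}$. For any partition into at most $K$ blocks, the remainder terms in that lemma therefore sum to at most

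$$\varepsilon_DK^{m+1}\|g_x\|\le v(x)^{1/2}.$$

First apply (A.1) to every cell. Since $\sum_ig_x(z_i)^2\le v(x)$, the Cauchy–Schwarz inequality gives

$$|\hat f(x)-\bar f(x)|\le C\sigma_D\{Kv(x)\}^{1/2}.$$

This settles the case $\lambda=0$.

Next let $\gamma_*$ be admissible. If $|I_j|\le8m$, apply (A.1) to each cell of $I_j$. Otherwise, apply (A.1) to its last cell and (A.2) to the remaining block, for which $\omega<\gamma_*$ by (4.3). In either case, $I_j$ contributes at most $C\sigma_DE_{I_j}(g_x)^{1/2}$ apart from remainder terms. The partition depends on the data, which is allowed because Lemma A.3 holds for all blocks at once. Proposition 4.1 gives

$$|\hat f(x)-\bar f(x)|\le C\sigma_D\{Lv(x)\}^{1/2}.\tag{7.5}$$

For $\lambda>0$, take $\gamma_*=\gamma$, so that $L\le1+(\lambda K^{2q-1})^{-1/3}$. □

*Proof of Corollary 5.1.* Let $d$ be the $q$th difference of the coefficients of $g_x$. From $Q(g_x,s_f)=s_f(x)$,

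$$\bar f(x)-f(x)=(s_f-f)(x)+\sum_ig_x(z_i)(f-s_f)(z_i)-\gamma\,d^TW\Delta^q\beta .\tag{7.6}$$

Taking $u=1$ in (2.1) shows that $nv(x)\ge1$. Also $w_0\gamma\|d\|_2^2\le v(x)$. By Lemma 3.1(b),

$$|\bar f(x)-f(x)|\le CBK^{1/2-q}(n^{1/2}+\gamma^{1/2})\,v(x)^{1/2}.$$

If $\lambda K^{2q-1}\ge1$, then $n\le\gamma$ and $\Psi^2\le2$. Since $K^{1/2-q}\gamma^{1/2}=(n\lambda)^{1/2}$, the claim follows from Theorem 5.1. □

*Proof of Theorem 6.1.* Let $\ell_e=Kh_e$. Then $1\le\ell_e\le K$ and $\gamma_*=nh_e\ell_e^{2q-1}$.

*Step 1: $\gamma_*$ is admissible.* If $\ell_e>1$, then $\gamma_*=\gamma$. If $\ell_e=1$, each cell contains $m$ intervals of length $1/(2m)$, separated by gaps of that length. Each of them holds at least $c_0\gamma_*$ design points. Take in each interval the design point at which $g^2$ is least. Lagrange interpolation and Lemma A.1 then bound $\gamma_*$ times the sum of the squared coefficients on the cell by $C\|g\|_{\rm cell}^2$. Summing over cells gives (4.1).

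*Step 2: the stochastic error.* Let $U$ be a block of $\lceil\ell_e\rceil$ cells containing $x$, and let $u$ be a spline. By Assumption 3, $U$ contains $q$ design points at mutual distances at least $\ell_e/(2m)$, at each of which $u^2\le\|u\|_U^2/(c_0nh_e)$. Lemma A.2 applies with $\tau^2=CE_U(u)/\gamma_*$ and gives $u(x)^2\le CQ(u,u)/(nh_e)$. Hence $H_n$ is invertible and

$$\|v\|\le C/(nh_e)=C\ell_e^{2q-1}/\gamma_* .\tag{7.7}$$

Every interval in Assumption 3 contains at least one design point, which forces $nh_e\ge1$. Thus $D\le C(n+K)$, and (7.5) gives the first term of the theorem.

*Step 3: the size of the blocks.* Suppose that $|I_j|>8m$ and $\ell=|I_j|-1\ge\ell_e$. The middle half of $[a_{j-1},a_j-1)$ contains at least $c_0nh_e$ points, so (4.3) gives $c_0nh_e(\ell/4)^{2q-1}<\gamma_*$. It follows that $|I_j|\le C\ell_e$ for all $j$.

If $|I_j|>8m$, then (4.3) also shows that $I_j$ has fewer than $\gamma_*$ points outside its first cell and its last two cells. Thus $n(I_j)\le C(M+\gamma_*)$ for all $j$.

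*Step 4: the bias.* By homogeneity, assume $\|f\|_{\mathcal C^p}=1$. We use Lemma 3.1(a), Proposition 4.1 and (7.7) in (7.6). The first term is at most $CK^{-p}$. The second is at most

$$CK^{-p}\sum_jn(I_j)^{1/2}E_{I_j}(g_x)^{1/2}\le C\{L(1+M/\gamma_*)\}^{1/2}K^{-p}\ell_e^{q-1/2}.$$

Here $K^{-p}\ell_e^{q-1/2}$ equals $K^{-p}$ if $\ell_e=1$. If $\ell_e>1$, it is at most $h_e^q=\min(\lambda K^q,\lambda^{1/2})$.

For the third term,

$$\sum_k|d_k|\le C(\ell_e/\gamma_*)^{1/2}\sum_jE_{I_j^+}(g_x)^{1/2}\le CL^{1/2}\ell_e^q/\gamma_* .$$

As $W$ is banded with bounded entries, that term is at most

$$CL^{1/2}(\gamma/\gamma_*)h_e^q=CL^{1/2}\lambda h_e^{-q}=CL^{1/2}\min(\lambda K^q,\lambda^{1/2}).\qquad\square$$

*Proof of Corollary 6.1.* In (a), $M\le n\le\gamma_*$. In (b), $M=O(\gamma_*)$ because $\gamma_*\ge nh_e$. In both cases $L=O(1)$. Almost every outcome belongs to $\Omega_{1/k}$ for some integer $k\ge2$, and Theorem 6.1 then applies for all large $n$. □

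### 7.4. Proofs of the lower bounds

The construction uses an oscillating spline that vanishes at the sampled sites, like the eigensplines of cardinal interpolation [19]. Letting the signs of early errors decide later sampling is a familiar device for linear models [15, Chapter 20].

*Proof of Theorems 5.2 and 6.2.* Take $\sigma=1$. Let $\gamma_*=\gamma$ for Theorem 5.2 and $\gamma_*=\max(\gamma,n/K)$ for Theorem 6.2. Let $\delta\in(0,1)$ be a small constant to be fixed in Step 5. Until then, $c$ and $C$ do not depend on $\delta$. Set

$$S=\left\lfloor\frac{\delta^2}{8m}\min\{K,(n/\gamma_*)^{1/3}\}\right\rfloor,\qquad\nu=\left\lfloor\frac n{4(m-1)S}\right\rfloor,\qquad\varepsilon=\delta(\gamma_*/\nu)^{1/2}.$$

By the choice of $C_1$ and $C_2$, we may assume that $S$ is as large as needed in terms of $\delta$. Since $K\le n$, we have $\nu\ge n/(8mS)$. Consequently,

$$\nu\ge\delta^{-4}S^2\gamma_*,\qquad\varepsilon\le1/(2m).\tag{7.8}$$

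*Step 1: a chain of cells.* Put $k_j=\lfloor K/3\rfloor+1+(j-1)(m-1)$, and call the cells $k_1,\dots,k_S$ *active*. On cell $k_j$, a spline is determined by $\theta_{k_j},\dots,\theta_{k_{j+1}}$. Consecutive active cells thus share exactly one coefficient. Let $\mathcal B=\{k_1,k_1+1,\dots,k_{S+1}\}$.

In each active cell, place $m-1$ *sites* at relative positions $0<\zeta_1<\dots<\zeta_{m-1}<1$. A polynomial of degree less than $m$ that vanishes at these sites is a multiple of $\prod_i(t-\zeta_i)$. The B-spline coefficients of a polynomial are the values of its polar form at $m-1$ consecutive knots [17]. The first and last coefficients of this product are therefore

$$\frac{(-1)^{m-1}}{(m-1)!}\sum_\pi\prod_{i=1}^{m-1}(i-1+\zeta_{\pi(i)})\qquad\text{and}\qquad\frac1{(m-1)!}\sum_\pi\prod_{i=1}^{m-1}(i-\zeta_{\pi(i)}),$$

where $\pi$ runs over all permutations. Both are nonzero. The absolute ratio of the last to the first equals $1$ for $\zeta_i=i/m$, by symmetry. It equals a constant $\kappa\in(0,1)$ for $\zeta_i=1/2+i/(2m)$.

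Let $S_1$ be the least integer with $\kappa^{S_1}\le S^{-1/2}$. For large $S$, we have $S_1\le S/2$. Use the second choice of positions in the first $S_1$ active cells, and the symmetric choice in the others. Call the sites in the latter cells *movable*.

On an active cell, $\theta_{k_j}$ and the vector $b_j$ of values at the sites determine all $m$ coefficients through a bounded linear map. Moreover,

$$|\theta_{k_{j+1}}|\le|\theta_{k_j}|+C\|b_j\|_2 .$$

Let $Ag$ be $\nu^{1/2}$ times the vector of values of $g$ at all the sites. Proceeding from left to right, we obtain two kinds of splines with coefficients supported in $\mathcal B$.

- For every vector $b$ there is a unique such spline $w_b$ with $\theta_{k_1}=0$ and $Aw_b=b$. Each of its coefficients is at most $C(S/\nu)^{1/2}\|b\|_2$ in absolute value. By (7.8),
$$\|\theta(w_b)\|_2\le CS\nu^{-1/2}\|b\|_2\le C\delta^2\gamma_*^{-1/2}\|b\|_2 .\tag{7.9}$$
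- There is a unique such spline $\phi$ with $\theta_{k_1}=1$ and $A\phi=0$. Its coefficients decrease geometrically to the order $S^{-1/2}$ and then remain bounded by $CS^{-1/2}$. Thus $\|\theta(\phi)\|_2\le C$. At a movable site $z$, the values $\phi(z+\varepsilon)$ and $\phi(z-\varepsilon)$ have opposite signs, and both have magnitude $\asymp\varepsilon S^{-1/2}$.

For any spline $g$, its coefficients on $\mathcal B$ agree with those of

$$\theta_{k_1}(g)\,\phi+w_{Ag}.\tag{7.10}$$

*Step 2: the design.* In the first stage, take $\nu$ observations at each site. Let $\xi$ be the vector of their sums divided by $\nu^{1/2}$. Replace each movable site $z$ by the point $z'=z\pm\varepsilon$ for which $\xi_z\phi(z')\le0$. Put $z'=z$ at the other sites.

In the second stage, take $\nu$ observations at each $z'$, and define $\xi'$ in the same way. The vectors $\xi$ and $\xi'$ are independent and standard normal. These observations number at most $n/2$.

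The remaining observations belong to the first stage and form the *background*. For Theorem 6.2, the background includes the points $K(i-1/2)/\lceil n/2\rceil$, $1\le i\le\lceil n/2\rceil$. Since $n\ge4mK$, these points alone ensure Assumption 3 with $c_0=1/(8m)$. For both theorems, all other background points are placed at the right endpoint.

*Step 3: three estimates.* Let $Q_0$ be the part of $Q$ that comes from the penalty and the background. Its matrix has zero entries for $|k-l|\ge2m$, and its entries in the columns indexed by $\mathcal B$ are at most $C\gamma_*$ in absolute value. Hence

$$Q_0(\phi,\phi)\le C\gamma_*,\qquad Q_0(w_b,w_b)\le C\delta^4\|b\|_2^2 .\tag{7.11}$$

Also $Q_0(g,g)\ge c\gamma_*\|\Delta^q\theta\|_2^2$. For Theorem 6.2, this follows from Step 1 of the proof of Theorem 6.1, applied to the background.

Put $Q_1(g)=Q_0(g,g)+\|Ag\|_2^2$, so that $Q_1(g)\le Q(g,g)$. Every cell $k$ within distance $3m$ of $\mathcal B$ lies in a block of bounded length that contains $q$ active cells. Apply Lemma A.2 with one site from each of those cells, and sum over $k$. Since $\nu\ge\gamma_*$, this gives

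$$\sum_{\operatorname{dist}(k,\mathcal B)\le3m}\theta_k(g)^2\le CQ_1(g)/\gamma_* .\tag{7.12}$$

Let $\Gamma g$ be the vector with entries $\nu^{1/2}\{g(z')-g(z)\}$. By Lemma A.1 and (7.12),

$$\|\Gamma g\|_2^2\le C\nu\varepsilon^2Q_1(g)/\gamma_*=C\delta^2Q_1(g).\tag{7.13}$$

*Step 4: the fit is correlated with $\phi$.* Write $\hat f=u+u_0$, where $u_0$ is the contribution of the background responses. Then $u$ minimizes

$$\|\xi-Ag\|_2^2+\|\xi'-Ag-\Gamma g\|_2^2+Q_0(g,g).$$

Let $\eta=\Gamma\phi$, which depends only on $\xi$. At a movable site, $\eta_z\xi_z\le0$ and $|\eta_z|\asymp\delta(\gamma_*/S)^{1/2}$. At the other sites, $\eta_z=0$. At least half of the sites are movable. For large $S$, the law of large numbers and the independence of $\xi'$ and $\eta$ show that, with probability at least $0.95$,

$$\|\xi\|_2+\|\xi'\|_2\le CS^{1/2},\qquad-\xi^T\eta\ge c\delta(\gamma_*S)^{1/2},\qquad|\xi'^T\eta|\le\delta S^{1/2}\|\eta\|_2 .$$

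We work on this event. Comparing $u$ with $g=0$ gives $Q_1(u)\le CS$. Hence $\|\Gamma u\|_2\le C\delta S^{1/2}$ by (7.13). The normal equations are

$$(\xi-Au)^TAg+(\xi'-Au-\Gamma u)^T(Ag+\Gamma g)=Q_0(u,g)\quad\text{for all splines }g.\tag{7.14}$$

Taking $g=w_b$ gives

$$(\xi+\xi'-2Au)^Tb=(\Gamma u)^Tb-(\xi'-Au-\Gamma u)^T\Gamma w_b+Q_0(u,w_b).$$

By (7.11) and (7.13), the right side is at most $C\delta S^{1/2}\|b\|_2$. As $b$ is arbitrary,

$$\|Au-(\xi+\xi')/2\|_2\le C\delta S^{1/2}.$$

Now take $g=\phi$ in (7.14). Since $A\phi=0$ and $\|\eta\|_2\le C\delta\gamma_*^{1/2}$,

$$Q_0(u,\phi)\ge\tfrac12(\xi'-\xi)^T\eta-C\delta S^{1/2}\|\eta\|_2\ge(c\delta-C\delta^2)(\gamma_*S)^{1/2}.\tag{7.15}$$

*Step 5: one of a few coefficients is large.* Let $\mathcal E$ consist of $k_1$, the $2m$ indices immediately before $\mathcal B$, and the $2m$ indices immediately after $\mathcal B$. By (7.10), (7.11) and the bandedness of $Q_0$,

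$$Q_0(u,\phi)\le C\gamma_*\max_{k\in\mathcal E}|\theta_k(u)|+|Q_0(w_{Au},\phi)|\le C\gamma_*\max_{k\in\mathcal E}|\theta_k(u)|+C\delta^2(\gamma_*S)^{1/2}.$$

Fix $\delta$ small enough. Comparison with (7.15) gives

$$\max_{k\in\mathcal E}|\theta_k(u)|\ge c(S/\gamma_*)^{1/2}.$$

The design does not depend on the background errors. Given $\xi$ and $\xi'$, the vector $\theta(u_0)$ is therefore centered normal with covariance at most $H_n^{-1}$. By (7.12), $(H_n^{-1})_{kk}\le C/\gamma_*$ for $k\in\mathcal E$. So $\max_{k\in\mathcal E}|\theta_k(u_0)|\le C\gamma_*^{-1/2}$ with probability at least $0.95$.

Let $X$ consist of $m$ equally spaced interior points in each cell $k\in\mathcal E$. It has at most $5m^2$ points and, for large $S$, lies in the middle half of the domain. By Lemma A.1 and Lagrange interpolation, $|\hat\theta_k|\le C\max_X|\hat f|$ for $k\in\mathcal E$. For large $S$, we conclude that with probability at least $0.9$,

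$$\max_{x\in X}|\hat f(x)|\ge c(S/\gamma_*)^{1/2}.$$

Also $v\le C/\gamma_*$ on $X$, by (2.1) and (7.12).

For Theorem 5.2, we have $S\asymp\Psi^2$. For Theorem 6.2, we have $n/\gamma_*=K_*$ and $S\asymp K_*^{1/3}$, so that $(S/\gamma_*)^{1/2}\asymp K_*^{2/3}n^{-1/2}$. Both theorems follow. □

## Appendix A: Technical lemmas

Let $N_l^{[r]}$ be the B-spline of order $r$ with knots $l-r,\dots,l$. These functions are nonnegative, sum to one, and have integral one. The first lemma lists standard facts [5].

**Lemma A.1.** *Let $g=N^T\theta$ and $0\le j<m$. On cell $k$,*

$$g^{(j)}=\sum_{l=k}^{k+m-1-j}(\Delta^j\theta)_lN_l^{[m-j]} .$$

*These B-splines form a basis of the polynomials of degree less than $m-j$ on the cell. Hence the largest absolute coefficient, the supremum norm and the $L_2$ norm on the cell are comparable. The jump of $g^{(m-1)}$ at the knot $k$ is $(\Delta^m\theta)_k$.*

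**Lemma A.2.** *Let $U=[a,b)$ be a block of length $\ell$. Let $\zeta_1,\dots,\zeta_q\in U$ and $0<s_i\le\ell$ satisfy $|\zeta_i-\zeta_{i'}|\ge s_i$ for all $i'\ne i$. If $r_U(g)\le\tau$ and $|g(\zeta_i)|\le\tau s_i^{q-1/2}$ for all $i$, then for $0\le j<q$,*

$$\sup_U|g^{(j)}|+\max_{a<k\le b+m-1-j}|(\Delta^j\theta)_k|\le C\tau\ell^{q-j-1/2}.$$

*Proof.* The explicit formula for divided differences gives

$$|[\zeta_1,\dots,\zeta_{j+1}]g|\le\sum_i\tau s_i^{q-j-1/2}\le q\tau\ell^{q-j-1/2}.$$

Also, $j!$ times this divided difference is a weighted average of $g^{(j)}$ over $U$. It therefore suffices to bound the oscillation of $g^{(j)}$ on $U$.

By Lemma A.1, the oscillation of $g^{(q-1)}$ is at most

$$\sum_{k=a+1}^{b+m-1-q}|(\Delta^q\theta)_k|\le C\tau\ell^{1/2}.$$

For $j<q-1$, the oscillation of $g^{(j)}$ is at most $\ell\sup_U|g^{(j+1)}|$. Downward induction bounds the derivatives, and Lemma A.1 then bounds the differences. □

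For an interval $I$, write $e_I(g)=\sum_{i\le n,\,z_i\in I}g(z_i)e_i$. For an integer $D\ge2$, put $\sigma_D=\sigma\{\log(D/\alpha)\}^{1/2}$ and $\varepsilon_D=D^{-m-2}$.

**Lemma A.3.** *Suppose that Assumption 1 holds. There is an event $\Omega_\alpha$ of probability at least $1-\alpha$ on which the following statements hold for all $D\ge2$ and all $n,K\le D$.*

*For every half-open interval $I\subset[0,K]$ with endpoints in $\frac12\mathbb Z$ and every polynomial $P$ of degree less than $m$,*

$$|e_I(P)|\le C\sigma_D\left(\|P\|_I+\varepsilon_D\sup_I|P|\right).\tag{A.1}$$

*For every block $I$ and every spline $g$,*

$$|e_I(g)|\le C\sigma_D\left\{\|g\|_I+\omega(I)^{1/2}r_I(g)+\varepsilon_DK^m\|g\|\right\}.\tag{A.2}$$

*Proof.* We use Theorem 1 of [1]. It states that, for predictable vectors $X_i\in\mathbb R^m$, $V_n=\sum_{i\le n}X_iX_i^T$ and $\varepsilon>0$, with probability at least $1-\alpha'$ and for all $n$,

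$$\Big\|(\varepsilon^2I_m+V_n)^{-1/2}\sum_{i\le n}X_ie_i\Big\|_2^2\le\sigma^2\left\{\log\det(I_m+\varepsilon^{-2}V_n)+2\log(1/\alpha')\right\}.$$

Here $I_m$ is the identity matrix.

Fix $D$, $K$ and $I$. Take $X_i=1_{\{z_i\in I\}}(1,t,\dots,t^{m-1})^T$, where $t\in[0,1]$ is the relative position of $z_i$ in $I$. Take $\varepsilon=\varepsilon_D$ and $\alpha'=\alpha/(3D^5)$. For each $D$ there are at most $3D^3$ pairs $(K,I)$, so the total failure probability is at most $\alpha\sum_{D\ge2}D^{-2}<\alpha$.

For $n\le D$, the determinant is at most $(1+D\varepsilon_D^{-2})^m$. The coefficients of $P$ in the variable $t$ are at most $C\sup_I|P|$. The Cauchy–Schwarz inequality now gives (A.1).

To prove (A.2), split $I=[a,b)$ at its midpoint and consider the left half $I'$. Let $d=\Delta^q\theta$, and let $P$ be the Taylor polynomial of $g$ at $a$, from the right, of degree $q-1$. By Lemma A.1, on $I'$,

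$$g=P+\sum_{k=a+1}^{b+m-1-q}d_k\psi_k,$$

where

$$\psi_k(z)=\int_a^z\frac{(z-t)^{q-1}}{(q-1)!}N_k^{[m-q]}(t)\,dt\quad(q<m),\qquad\psi_k(z)=\frac{(z-k)^{m-1}}{(m-1)!}1_{\{z\ge k\}}\quad(q=m).$$

In both cases, $\sum_k\psi_k(z)^2\le(z-a)^{2q-1}$. For $q<m$, this follows from the Cauchy–Schwarz inequality and the partition of unity. For $q=m$, at most $z-a$ of the terms are nonzero. Therefore

$$\sum_k|d_k|\,\|\psi_k\|_{I'}\le\omega(I)^{1/2}r_I(g),\qquad\|P\|_{I'}\le\|g\|_I+\omega(I)^{1/2}r_I(g).$$

Each $\psi_k$ has at most $m+1$ polynomial pieces on $I'$, with endpoints in $\frac12\mathbb Z$. Apply (A.1) to $P$ and to all these pieces. By Lemma A.1,

$$\sup_{I'}|P|+\sum_k|d_k|\sup_{I'}|\psi_k|\le CK^m\|g\|.$$

This proves the required bound on $I'$. The right half is treated in the same way, expanding at $b$ from the left. □
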